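\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\maxip}{\mathsf{MaxIP}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Good}{\mathsf{Good}}

\title{The Dimension Factor in For-All Inner Product Search:\\ Hashing Trade-offs and Cell-Probe Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inner product search structure for $n$ points in $\mathbb{R}^d$ is usually made safe for iterative algorithms such as Frank-Wolfe by a net argument: store $\wt O(d)$ copies and sample a few for each query. The result is a \emph{for-all} structure, which after one preprocessing answers every query with good probability over fresh coins. We prove that the factor $d$ is the price of this guarantee in two models, for constant inner product thresholds and $\omega(\log n)\le d\le \poly(n)$.
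\begin{itemize}
\item In a hashing model where a query chooses lists of points non-adaptively and scans them, space $d\cdot n^{1+\rho_u}$ and time $n^{\rho_q}$ at Euclidean approximation $c$ require
\[
c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.
\]
This is the known trade-off for oblivious queries with the space multiplied by $d$. It holds even if the choice of lists uses any $o(nd)$ bits of information about the data. The whole curve is attained as the far threshold tends to zero.
\item In the cell-probe model with $O(\log n)$-bit words, one probe requires $d\cdot n^{(c^2/(c^2-1))^2-o(1)}$ cells, which is tight in the same limit. For $d\ge\log^5 n$, space $\wt O(nd)$ requires $\Omega(\log n/\log\log n)$ probes. For oblivious queries, one probe suffices in that space once $d$ is a large enough power of $n$.
\end{itemize}
\end{abstract}

\section{Introduction}

Many fast optimization algorithms hand their most expensive step to a randomized data structure. The Frank-Wolfe algorithm~\cite{j13} over the convex hull of $n$ points is an example. Each iteration looks for a point having large inner product with the negative gradient, and hashing finds such a point in time sublinear in $n$~\cite{xss21}. The gradient depends on earlier answers, so a guarantee for queries fixed in advance is not enough.

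The usual remedy is a union bound over a net of all queries, which needs $\wt O(d)$ independent copies of the data structure. Song, Xu, Yang and Zhang~\cite{sxyz22} studied this cost when $d$ is polynomial in $n$. By projecting to low dimension and sampling copies at query time, they reduced the query time from $\wt O(dn^\rho)$ to $\wt O(d+n^\rho)$, in space $dn^{1+o(1)}$. They also remarked that the net argument seems suboptimal.

Since the input has size $nd$, it may look as if the copies now cost nothing. But a structure for oblivious queries can use the same space to run much faster. Take approximation $c=2$ and $d=n^{1/7}$. The structure of~\cite{alrw17} then uses space $(nd)^{1+o(1)}$ and time $d^{1+o(1)}$, about the time needed to read the query. If that space is split among $d$ copies, the time becomes $n^{7/16+o(1)}$, which exceeds $d^3$. This raises a question: \emph{can a structure be correct on all queries while the dimension enters only additively, in both time and space?}

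We show that for hashing structures the answer is no, and we determine the price. In a model that contains the list-of-points model of~\cite{alrw17}, the for-all guarantee multiplies the space by $d$, up to $n^{o(1)}$, at every point of the time-space trade-off. In the example, time $n^{7/16-o(1)}$ is necessary. The model lets a query read a summary of $o(nd)$ bits for free. Such a summary can hold a low-dimensional sketch of every point, which would make the oblivious problem trivial. We also prove separations in the cell-probe model, where the organization of the memory is unrestricted.

The main difficulty is that no fixed distribution of queries can prove such a bound, because an oblivious structure handles any fixed distribution. Our adversary starts from one noisy copy of a data point and perturbs it slightly, $j\approx d/\log n$ times. Each perturbation forces the structure to find the point in a new list that carries fresh information about it. We apply hypercontractivity once, to the resulting \emph{set} of $j$ lists. A point stored in $k$ lists belongs to only $\binom{k}{j}\le(ek/j)^j$ such sets. After taking $j$-th roots, the oblivious lower bound therefore holds for $k/j$ in place of $k$.

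\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} defines the models and states the results. Section~\ref{sec:analysis} derives the trade-off from a non-asymptotic inequality, and Section~\ref{sec:conclusion} concludes. Section~\ref{sec:prelim} collects tools. Section~\ref{sec:list} proves the inequality, and Section~\ref{sec:cell} proves the cell-probe bounds. Section~\ref{sec:upper} gives matching data structures. Section~\ref{sec:fw} returns to Frank-Wolfe.

\section{Related work}\label{sec:related}

\subsection{Search with Adaptive Queries}

The union bound over all queries appears in~\cite{kor00}. It is used for distance estimation and terminal embeddings in~\cite{cn20,cn21}, and for optimization in~\cite{xss21,sxyz22}. Andoni, Haris, Kelman and Onak~\cite{ahko26} give for-all structures of space $d\cdot n^{1+\rho+o(1)}$ and single out the factor $d$ as a drawback. Las Vegas filters~\cite{p16,a17,w19} are also correct on all queries. Attacks are known on linear sketches~\cite{hw13} and on standard Hamming hashing~\cite{kms24}.

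A different approach keeps the preprocessing randomness secret and supports a bounded number of queries~\cite{ffl25,ahko26}. That guarantee is weaker than for-all correctness, and our lower bounds do not apply to it.

\subsection{Lower Bounds for Near Neighbor Search}

Fourier analysis gives lower bounds for locality-sensitive hashing~\cite{mnp07,owz14}, for hashing with limited dependence on the data~\cite{ar16}, and for time-space trade-offs~\cite{alrw17,c17}. The closest work is~\cite{alrw17}, which proves the oblivious versions of our trade-off and our one-probe bound.

Panigrahy, Talwar and Wieder~\cite{ptw08,ptw10} prove that $t$ randomized probes require space $n^{1+\Omega(1/t)}$. For polynomial $d$, this falls below the input size already for a constant $t$. They also give bounds that grow with $d$, but only for deterministic queries. We know of no earlier bound for randomized queries that multiplies these trade-offs by $d$.

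Section~\ref{sec:cell} builds on the shattering and cell-sampling ideas of~\cite{ptw08,ptw10}. Counting unordered sets in Section~\ref{sec:list} is inspired by Maurey's empirical method, which gains a factor of the dimension in the same way in volume bounds for polytopes~\cite{cp88}.

\section{The Price of the For-All Guarantee}\label{sec:results}

\subsection{Problem Formulation}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, and $\wt O$ hides powers of $\log n$. Thresholds $0<\beta<\alpha<1$ are constants. We set
\[
c^2:=\frac{1-\beta}{1-\alpha},\qquad \ab:=\frac{\alpha-\beta}{1-\beta}=1-\frac1{c^2}.
\]

\begin{problem}[$(\alpha,\beta)$-$\maxip$]
Preprocess unit vectors $X=(x_1,\dots,x_n)$ in $\mathbb{R}^d$. A unit query $q$ is \emph{promised} if $\max_i\langle x_i,q\rangle\ge\alpha$. An index $i$ is \emph{valid} for $q$ if $\langle x_i,q\rangle\ge\beta$. Given a promised query, find a valid index.
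\end{problem}

This is a special case of $c$-approximate Euclidean near neighbor search.

In both models below, preprocessing is a function of $X$ and a random string $\sigma$ that is independent of $X$. The query algorithm reads $\sigma$ for free, has fresh coins, and does not modify the structure. Computation is free.

\begin{definition}[For-all guarantee]
A preprocessed structure is \emph{correct} if it succeeds on every promised query with probability at least $2/3$ over the fresh coins. A data structure is \emph{for-all} if, for every $X$, it is correct with probability at least $2/3$ over $\sigma$.
\end{definition}

This is what a net argument provides, and it is what one needs against an adversary who can inspect the structure. An \emph{oblivious} structure only has to succeed with probability $2/3$ on each fixed dataset and promised query.

\begin{definition}[List index]\label{def:list}
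A list index stores a \emph{summary} $W\in\{0,1\}^b$ and lists $P_1,\dots,P_M\subseteq[n]$, all arbitrary functions of $(\sigma,X)$. The query algorithm computes a set $F\subseteq[M]$ from $\sigma$, $W$, $q$ and its coins. It succeeds if some $P_\ell$ with $\ell\in F$ contains a valid index.

The index has \emph{space} $S$ if $M+\E\sum_\ell|P_\ell|\le S$ for every $X$. It has \emph{time} $T$ if $\E\sum_{\ell\in F}(1+|P_\ell|)\le T$ for every $X$ and every $q$ that has no valid index.
\end{definition}

Queries with a valid index are not charged, so stopping at the first valid point is allowed. The list-of-points model~\cite{alrw17} has $b=0$ and lists cut out by sets that do not depend on the data. Our model also allows hash functions learned from an $o(1)$ fraction of the data, and codes of $o(d)$ bits per point. It does not allow the contents of one list to determine which list is opened next.

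\begin{definition}[Cell-probe structure]
A cell-probe structure stores $m$ cells of $w$ bits. The query algorithm reads $t$ cells, chosen adaptively, and succeeds if it outputs a valid index.
\end{definition}

\subsection{Our Results}

\begin{theorem}[Trade-off]\label{thm:main}
Let $\omega(\log n)\le d\le\poly(n)$, and fix $0\le\rho_u<(1-\ab^2)/\ab^2$. Every for-all list index for $(\alpha,\beta)$-$\maxip$ with an $o(nd)$-bit summary and space $d\cdot n^{1+\rho_u+o(1)}$ has time at least $n^{\rho_q-o(1)}$, where
\[
\rho_q=\Big(\sqrt{1-\ab^2}-\ab\sqrt{\rho_u}\Big)^2 .
\]
\end{theorem}

Substituting $\ab=1-1/c^2$ gives the curve in the abstract. At $\rho_u=0$ the exponent is $2/c^2-1/c^4$. This is the exponent that the reduction of~\cite{sxyz22} inherits from~\cite{alrw17} in space $dn^{1+o(1)}$, so no such list index improves on it.

The limit on the summary is sharp. With $O(nd)$ bits, the summary can hold a rounded copy of $X$ and select a singleton list.

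\begin{theorem}[Cell-probe bounds]\label{thm:cell}
Consider a for-all cell-probe structure for $(\alpha,\beta)$-$\maxip$ with $d\le\poly(n)$.
\begin{enumerate}
\item If $t=1$, $d=\omega(\log n)$ and $w=n^{o(1)}$, then $m\ge d\cdot n^{1/\ab^2-o(1)}$.
\item There is $c_0=c_0(\alpha,\beta)>0$ such that, if $1\le t\le\log n$, $d\ge\log^5n$ and $\log n\le w\le n^{1/3}$, then for large $n$
\[
mw\ \ge\ nd\cdot n^{c_0/t}/\log^{11}n .
\]
In particular, $mw=\wt O(nd)$ forces $t=\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{theorem}

The next theorem combines standard spherical filters with the net argument. We include it to check tightness inside our models.

\begin{theorem}[Upper bounds]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item Fix $\alpha$ and $0\le\rho_u<(1-\alpha^2)/\alpha^2$. For every small constant $\beta>0$, there is a for-all list index with no summary, space $d\cdot n^{1+\rho_u+o(1)}$ and time $n^{(\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u})^2+O(\beta)}$.
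\item For all thresholds and every $\eta>0$, there is a for-all one-probe structure with $O(d\cdot n^{1/(\alpha-\beta)^2+\eta})$ cells of $\lceil\log_2 n\rceil$ bits.
\end{enumerate}
For oblivious queries, both statements hold without the factor $d$.
\end{theorem}

Since $\ab=\alpha-O(\beta)$, these exponents match Theorem~\ref{thm:main} and Theorem~\ref{thm:cell}(1) as $\beta\to0$.

\section{Space and Runtime Analysis}\label{sec:analysis}

Table~\ref{tab:compare} compares the two guarantees.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Quantity} & {\bf Oblivious} & {\bf For-all}\\ \hline\hline
List index: space for time $n^{\rho_q}$ & $n^{1+\rho_u}$ & $d\cdot n^{1+\rho_u}$\\ \hline
List index: time in space $nd$, for $c=2$, $d=n^{1/7}$ & $n^{1/7}$ & $n^{7/16}$\\ \hline
One probe: number of cells & $n^{1/\ab^2}$ & $d\cdot n^{1/\ab^2}$\\ \hline
Probes in space $\wt O(nd)$, $d$ a large power of $n$ & $1$ & $\Omega(\log n/\log\log n)$\\ \hline
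\end{tabular}
\caption{Known oblivious upper bounds (see~\cite{alrw17} and Theorem~\ref{thm:upper}) and our for-all lower bounds. The first three rows omit $n^{o(1)}$ factors and take $\beta\to0$. Their for-all entries are tight.}
\label{tab:compare}
\end{table}

Theorem~\ref{thm:main} follows from an inequality on the cube $Q=\{\pm1/\sqrt d\}^d$, which we prove in Section~\ref{sec:list}.

\begin{theorem}[Non-asymptotic trade-off]\label{thm:formal}
Let $0<\epsilon<\min\{\beta,1-\alpha\}/3$ and $\gamma=\alpha+3\epsilon$. Consider a for-all list index for $(\alpha,\beta)$-$\maxip$ with data and queries in $Q$. Suppose it has a $b$-bit summary, space $S\ge n$ and time $1\le T\le n/1000$. Put
\[
j=\Big\lfloor\frac{\epsilon^2d}{8\ln(2S)}\Big\rfloor,\qquad h=20\Big(\frac bn+1\Big),
\]
and assume $j\ge1$ and $h\le\epsilon^2d/8$. Then for all $u,v\in(0,1)$ with $(1-u)(1-v)=\gamma^2uv$,
\begin{equation}\label{eq:main}
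\Big(\frac{S}{nj}\Big)^{1-v}\,T^{v}\ \ge\ \frac{e^{-h/j}}{1000}\,n^{u+v-1}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose the time is at most $n^\rho$ for infinitely many $n$, where $0\le\rho<1$. By Lemma~\ref{lem:lift}, we may apply Theorem~\ref{thm:formal} in dimension $d-1$ with a constant $\gamma$ arbitrarily close to $\ab$. We take it close enough that $\gamma^2\rho_u<1-\gamma^2$.

We have $j=\Theta(d/\log n)\to\infty$ and $h=o(d)$. Hence $e^{h/j}=n^{o(1)}$ and $S/(nj)=n^{\rho_u+o(1)}$. For $s>0$, take $v=1/(1+s)$ and $u=s/(s+\gamma^2)$. Comparing exponents in~\eqref{eq:main} and dividing by $v$ gives
\[
\rho\ \ge\ \frac{s(1-\gamma^2)}{s+\gamma^2}-s\rho_u .
\]
If $\rho_u>0$, choose $s>0$ with $s+\gamma^2=\gamma\sqrt{(1-\gamma^2)/\rho_u}$. If $\rho_u=0$, let $s\to\infty$. In both cases $\rho\ge(\sqrt{1-\gamma^2}-\gamma\sqrt{\rho_u})^2$. Finally, let $\gamma\to\ab$.
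\end{proof}

\section{Conclusion}\label{sec:conclusion}

Sampling copies removes the factor $d$ from the query time of for-all search. We have shown that it cannot be removed from the space of a list index with an $o(nd)$-bit summary, or of a one-probe structure. Two questions remain. Our bound for $t>1$ probes separates the two guarantees, but we have no matching upper bound. We also do not determine the optimal time when queries must be deterministic, although our lower bounds apply to that case.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

Let $\mu$ be the uniform measure on $Q$, and let $\ov g$ be the mean of a function $g$ under $\mu$. Let $\dist(x,y)$ be the fraction of coordinates in which $x$ and $y$ differ. Moving a point by distance $\epsilon$ changes its inner product with any point of $Q$ by at most $2\epsilon$.

A \emph{$\gamma$-correlated copy} $y$ of $x$ is obtained by flipping each coordinate independently with probability $(1-\gamma)/2$. We write $N_\gamma g(x)=\E[g(y)\mid x]$.

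\subsection{Probabilistic Tools}

\begin{fact}[Hypercontractivity, {\cite[Chapters 9--10]{o14}}]\label{fact:hyper}
Let $0<\gamma<1$.
\begin{enumerate}
\item For every $\delta>0$ and every $g$, we have $\|N_\gamma g\|_{1+\delta}\le\|g\|_{1+\gamma^2\delta}$.
\item If $u,v\in(0,1)$ satisfy $(1-u)(1-v)=\gamma^2uv$ and $f,g:Q\to[0,1]$, then $\E_\mu[f\cdot N_\gamma g]\le\ov f^{\,u}\,\ov g^{\,v}$.
\end{enumerate}
\end{fact}

\begin{fact}[Concentration]\label{fact:conc}
If $A,B\subseteq Q$ are at distance at least $\epsilon$, then $\mu(A)\mu(B)\le e^{-\epsilon^2d}$.
\end{fact}

\begin{proof}
Let $e_0=\min\{\epsilon,\E_y\dist(y,A)\}$. McDiarmid's inequality~\cite{m89} gives $\mu(A)\le e^{-2e_0^2d}$ and $\mu(B)\le e^{-2(\epsilon-e_0)^2d}$. Multiply the two bounds.
\end{proof}

\begin{lemma}[A short summary says little about a typical point]\label{lem:flat}
Let $X\in Q^n$ and $i\in[n]$ be uniform and independent. Let $W$ be a $b$-bit function of $X$, and let $h=20(b/n+1)$. Call $(X,i)$ \emph{flat} if the value of $x_i$ has conditional probability at most $e^h2^{-d}$ given $(W,i)$. Then $(X,i)$ is flat with probability at least $0.95$.
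\end{lemma}

\begin{proof}
Let $R$ be $2^d$ times this conditional probability. The points are independent, so $\E\ln R=\frac1n\sum_kI(x_k;W)\le b/n$, where information is measured in nats. The negative part of $\ln R$ has mean at most $\max_{r>0}r\ln(1/r)<1$. Apply Markov's inequality to the positive part.
\end{proof}

\subsection{The Planted Query}

Let $0<\epsilon<\min\{\beta,1-\alpha\}/3$ and $\gamma=\alpha+3\epsilon$. In the \emph{planted experiment}, $X\in Q^n$ and $i\in[n]$ are uniform, and $y$ is a $\gamma$-correlated copy of $x_i$. Call $y$ \emph{isolated} if every $q\in Q$ with $\dist(q,y)\le\epsilon$ is promised and has $i$ as its only valid index.

\begin{lemma}\label{lem:iso}
The point $y$ is isolated with probability at least $1-ne^{-\epsilon^2d/2}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with this probability $\langle x_i,y\rangle\ge\gamma-\epsilon$ and $\langle x_k,y\rangle\le\epsilon$ for all $k\ne i$. Then $\langle x_i,q\rangle\ge\alpha$ and $\langle x_k,q\rangle\le3\epsilon<\beta$.
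\end{proof}

\subsection{From the Sphere to the Cube}

\begin{lemma}\label{lem:lift}
A structure for $(\alpha,\beta)$-$\maxip$ in $\mathbb{R}^d$ gives one with the same resources and guarantee for $(\alpha',\beta')$-$\maxip$ on the cube of dimension $d-1$. Here $\beta'>0$, and $\alpha'$ can be taken arbitrarily close to $\ab$.
\end{lemma}

\begin{proof}
For $0\le\beta_0<\beta$, map data and queries by $x\mapsto(\sqrt{\beta_0},\sqrt{1-\beta_0}\,x)$. The thresholds become $\alpha'=\frac{\alpha-\beta_0}{1-\beta_0}$ and $\beta'=\frac{\beta-\beta_0}{1-\beta_0}$. Take $\beta_0$ close to $\beta$.
\end{proof}

\section{Lower Bound for List Indices}\label{sec:list}

This section proves Theorem~\ref{thm:formal}. We use throughout that $j\ge1$ implies $\epsilon^2d\ge8\ln(2S)\ge8\ln(2n)$.

\subsection{Fixing the Summary}

Let $f_\ell(q)$ be the probability, over the fresh coins, that the query $q$ opens list $\ell$. This function is determined by $(\sigma,W)$. Run the planted experiment, and let $L=\{\ell:i\in P_\ell\}$ be the set of lists that contain the planted point.

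A uniform query independent of $X$ has a valid index with probability at most $ne^{-\beta^2d/2}\le n(2S)^{-36}$. No query costs more than $M(n+1)\le2nS$. So the expected cost of a uniform query is at most $T+1\le2T$. As $i$ is uniform, we get
\[
\E|L|\le\frac Sn,\qquad \E\sum_{\ell\in[M]}\ov f_\ell\le2T,\qquad \E\sum_{\ell\in L}\ov f_\ell\le\frac{2T}n .
\]

Let $\Good$ be the event that the structure is correct, that $(X,i)$ is flat for the given $\sigma$, and that
\begin{equation}\label{eq:good}
|L|\le\frac{20S}n,\qquad \sum_{\ell\in[M]}\ov f_\ell\le40T,\qquad \sum_{\ell\in L}\ov f_\ell\le\frac{40T}n .
\end{equation}
This event does not involve $y$. By Markov's inequality and Lemmas~\ref{lem:flat} and~\ref{lem:iso}, the probability that $\Good$ holds and $y$ is isolated is at least $\frac23-\frac4{20}-0.01>0.45$.

Fix values of $\sigma$, $i$ and $W$ under which this conditional probability is at least $0.45$. \emph{For the rest of the section, probabilities are conditioned on these values.} The functions $f_\ell$ are now fixed, while $X$, $L$ and $y$ remain random. Given $X$, the point $y$ is still a $\gamma$-correlated copy of $x_i$. Flatness gives
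\begin{equation}\label{eq:density}
\Pr[\Good,\ x_i=x]\le e^h2^{-d}\qquad\text{for all }x\in Q.
\end{equation}
Noise preserves $\mu$, so the same bound holds with $y$ in place of $x_i$.

\subsection{Perturbing the Query}

For $Z\subseteq[M]$, define
\[
a(Z):=\Pr[\Good,\ Z\subseteq L].
\]
We only consider sets with $a(Z)>0$. For such a set, put
\[
\psi_Z(\ell):=\frac{a(Z\cup\{\ell\})}{a(Z)}+\frac1n,\qquad
G_Z:=\Big\{q\in Q:\ \sum_\ell f_\ell(q)\,\psi_Z(\ell)\le\frac{160T}n\Big\}.
\]
Informally, a query in $G_Z$ gains nothing from the fact that the point lies in all the lists of $Z$. Let $\pi_Z(y)$ be a point of $G_Z$ nearest to $y$, with ties broken in a fixed way.

\begin{lemma}\label{lem:close}
Every $G_Z$ has measure at least $1/2$. Moreover, the following event $\mathcal E$ has probability at least $1/3$: $\Good$ holds, $y$ is isolated, and $\dist(y,\pi_Z(y))\le\epsilon$ for all $Z$ with $|Z|<j$.
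\end{lemma}

\begin{proof}
By~\eqref{eq:good},
\[
\sum_\ell\ov f_\ell\,\psi_Z(\ell)=\E\Big[\sum_{\ell\in L}\ov f_\ell\ \Big|\ \Good,\ Z\subseteq L\Big]+\frac1n\sum_\ell\ov f_\ell\le\frac{80T}n .
\]
Markov's inequality gives $\mu(G_Z)\ge1/2$. By Fact~\ref{fact:conc}, the points farther than $\epsilon$ from $G_Z$ have measure at most $2e^{-\epsilon^2d}$.

There are at most $(M+1)^j\le e^{\epsilon^2d/8}$ sets $Z$ with $|Z|<j$. By~\eqref{eq:density}, the probability that $\Good$ holds and $y$ is far from one of the sets $G_Z$ is at most $2e^{h-7\epsilon^2d/8}\le2e^{-3\epsilon^2d/4}<0.01$.
\end{proof}

\subsection{From Sequences to Sets}

Consider a sequence of distinct lists $\ell_1,\dots,\ell_j$. Write $Z_r=\{\ell_1,\dots,\ell_r\}$ and $Z_0=\emptyset$. If $a(Z_j)>0$, give the sequence the weight
\[
\omega_y(\ell_1,\dots,\ell_j):=\prod_{r=1}^jf_{\ell_r}\big(\pi_{Z_{r-1}}(y)\big).
\]
For a set $Z$ of size $j$, forget the order and truncate:
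\[
g_Z(y):=\min\Big\{1,\ \sum_{(\ell_1,\dots,\ell_j)\text{ an ordering of }Z}\omega_y(\ell_1,\dots,\ell_j)\Big\}.
\]
Each $g_Z$ is a fixed function from $Q$ to $[0,1]$. It does not depend on the realized $X$ or $L$. Below, sums over $Z$ range over sets of size $j$ with $a(Z)>0$.

\begin{lemma}\label{lem:three}
The following three bounds hold.
\begin{enumerate}
\item On the event $\mathcal E$, we have $\sum_{Z\subseteq L}g_Z(y)\ge2^{-j}$.
\item $\sum_Z\ov g_Z\cdot\max\{a(Z),n^{-j}\}\le(160T/n)^j$.
\item $\sum_Za(Z)\le(20eS/(nj))^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part 1.} Take an outcome in $\mathcal E$ of positive probability. Every $Y\subseteq L$ then has $a(Y)>0$. Let $Y\subseteq L$ have size less than $j$, and let $q=\pi_Y(y)$. This query is promised and only $i$ is valid for it. The structure is correct, so $\sum_{\ell\in L}f_\ell(q)\ge2/3$.

For $\ell\in Y$ we have $\psi_Y(\ell)\ge1$. Since $q\in G_Y$, it follows that $\sum_{\ell\in Y}f_\ell(q)\le160T/n<1/6$. Hence
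\[
\sum_{\ell\in L\setminus Y}f_\ell(\pi_Y(y))\ge\frac12 .
\]
Summing over $\ell_j$, then over $\ell_{j-1}$, and so on, shows that the sequences inside $L$ have total weight at least $2^{-j}$. If no $Z\subseteq L$ is truncated, this is the claim. Otherwise one term already equals $1$.

{\bf Part 2.} Fix any $y\in Q$. Since $\pi_Y(y)\in G_Y$ for every $Y$, the same order of summation gives
\[
\sum_{(\ell_1,\dots,\ell_j)}\omega_y(\ell_1,\dots,\ell_j)\prod_{r=1}^j\psi_{Z_{r-1}}(\ell_r)\le\Big(\frac{160T}n\Big)^j .
\]
The product is at least $n^{-j}$. By telescoping, it is also at least $a(Z_j)/a(\emptyset)\ge a(Z_j)$. Group the sequences by $Z_j$ and average over uniform $y$.

{\bf Part 3.} The sum equals $\E\big[\one_{\Good}\binom{|L|}{j}\big]$. Use $\binom kj\le(ek/j)^j$ and~\eqref{eq:good}.
\end{proof}

Part 3 is the only place where the factor $j$ is gained.

\subsection{Put Things Together}

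\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Define $\varphi_Z(x):=e^{-h}2^d\Pr[\Good,\ Z\subseteq L,\ x_i=x]$. By~\eqref{eq:density}, it takes values in $[0,1]$, and its mean is at most $a(Z)$. Lemma~\ref{lem:close}, Lemma~\ref{lem:three}(1) and Fact~\ref{fact:hyper}(2) give
\begin{equation}\label{eq:lower}
\frac{2^{-j}}3\le\sum_Z\E\big[\one_{\Good}\one_{Z\subseteq L}\,g_Z(y)\big]
=e^h\sum_Z\E_\mu[\varphi_Z\cdot N_\gamma g_Z]
\le e^h\sum_Za(Z)^u\,\ov g_Z^{\,v}.
\end{equation}

Let $\lambda=u+v-1=(1-\gamma^2)uv$, so that $0<\lambda<v$. A weighted geometric mean of $a(Z)$ and $n^{-j}$ is at most their maximum. Thus
\[
a(Z)^{\lambda/v}\le n^{j(1-\lambda/v)}\max\{a(Z),n^{-j}\},
\]
and Lemma~\ref{lem:three}(2) yields $\sum_Za(Z)^{\lambda/v}\,\ov g_Z\le(160T)^jn^{-j\lambda/v}$. By H\"older's inequality and Lemma~\ref{lem:three}(3),
\[
\sum_Za(Z)^u\,\ov g_Z^{\,v}
=\sum_Za(Z)^{1-v}\big(a(Z)^{\lambda/v}\,\ov g_Z\big)^v
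\le\Big[\Big(\frac{20eS}{nj}\Big)^{1-v}(160T)^v\,n^{-\lambda}\Big]^j .
\]
Combine this with~\eqref{eq:lower} and take $j$-th roots. The constants multiply to at most $3\cdot2\cdot160<1000$, which proves~\eqref{eq:main}.
\end{proof}

\section{Cell-Probe Lower Bounds}\label{sec:cell}

We work on the cube. By averaging, we fix $\sigma$ so that the structure is correct for at least $2/3$ of the datasets in $Q^n$.

\subsection{Spreading a Probe}

The first lemma finds a large set of queries on which the likely addresses do not vary. The second shows that noise spreads the other addresses further.

\begin{lemma}\label{lem:freeze}
For each $q\in Q$, let $(f_\ell(q))_{\ell\in[m]}$ be a probability vector, and let $K\ge1$ be an integer. There are a set $U\subseteq Q$ with $\mu(U)\ge(m+1)^{-2K}$, a set $H\subseteq[m]$ with $|H|\le K$, and positive numbers $(\tau_\ell)_{\ell\in H}$ of sum at most $2$, such that for all $q\in U$
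\[
f_\ell(q)\le\tau_\ell\quad(\ell\in H),\qquad f_\ell(q)\le1/K\quad(\ell\notin H).
\]
\end{lemma}

\begin{proof}
Label $q$ by the multiset that has $\lceil Kf_\ell(q)\rceil$ copies of each $\ell$ with $f_\ell(q)>1/K$. A label has at most $K$ distinct elements and size at most $2K$. So there are at most $(m+1)^{2K}$ labels. Let $U$ be the set of queries with the most common label. Let $H$ be the support of that label, and let $K\tau_\ell$ be the multiplicity of $\ell$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $g:Q\to[0,1/K]$, $0<\gamma<1$ and $\delta,\tau>0$. Put $\zeta=\gamma^2(1+\delta)/(1+\gamma^2\delta)\in(0,1)$. Then
\[
\E_\mu\big[N_\gamma g\cdot\one_{N_\gamma g>\tau}\big]\le\ov g\cdot\big(K^{-\zeta}\,\ov g^{\,1-\zeta}/\tau\big)^\delta .
\]
\end{lemma}

\begin{proof}
The left side is at most $\tau^{-\delta}\E(N_\gamma g)^{1+\delta}$. By Fact~\ref{fact:hyper}(1), this is at most $\tau^{-\delta}(K^{-\gamma^2\delta}\,\ov g)^{(1+\delta)/(1+\gamma^2\delta)}$. The last exponent equals both $\zeta/\gamma^2$ and $1+(1-\zeta)\delta$.
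\end{proof}

\subsection{One Probe}

\begin{proof}[Proof of Theorem~\ref{thm:cell}(1)]
By Lemma~\ref{lem:lift}, it suffices to prove $m\ge d\cdot n^{1/\alpha^2-o(1)}$ on the cube. We may assume $m\le\poly(n)$. Run the planted experiment with a small constant $\epsilon$.

Let $f_\ell(q)$ be the probability that $q$ probes cell $\ell$. It does not depend on $X$. Apply Lemma~\ref{lem:freeze} with $K=\lfloor\epsilon^2d/(4\ln(m+1))\rfloor=\Omega(d/\log n)$, and let $\pi(y)$ be a point of $U$ nearest to $y$. Since $\mu(U)\ge e^{-\epsilon^2d/2}$, Fact~\ref{fact:conc} gives $\dist(y,\pi(y))\le\epsilon$ with probability $1-o(1)$. So the query $\pi(y)$ returns $i$ with probability at least $\frac23(\frac23-o(1))\ge0.4$.

Put $g_\ell=f_\ell\circ\pi$, and discard cells with $\ov g_\ell=0$. For $z\in\{0,1\}^w$, let $g_{\ell,z,k}(y)$ be the probability that $\pi(y)$ probes $\ell$ and would output $k$ on reading $z$. Then $\sum_kg_{\ell,z,k}\le g_\ell$, $\sum_\ell\ov g_\ell=1$, and
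\begin{equation}\label{eq:one}
0.4\,n\le\sum_\ell\E_X\max_z\sum_{k=1}^nN_\gamma g_{\ell,z,k}(x_k).
\end{equation}

Fix $\delta>0$, with $\zeta$ as in Lemma~\ref{lem:spread}. For $\ell\notin H$, set $\tau_\ell=10^{1/\delta}K^{-\zeta}\,\ov g_\ell^{\,1-\zeta}$. For every $\ell$ we have pointwise
\[
N_\gamma g_{\ell,z,k}\le\min\{\tau_\ell,N_\gamma g_{\ell,z,k}\}+N_\gamma g_\ell\cdot\one_{N_\gamma g_\ell>\tau_\ell}.
\]
The second term vanishes for $\ell\in H$. For other $\ell$, it has mean at most $\ov g_\ell/10$ by Lemma~\ref{lem:spread}. These terms contribute at most $0.1n$ to~\eqref{eq:one}.

For fixed $\ell$ and $z$, let $Y_z=\sum_k\min\{\tau_\ell,N_\gamma g_{\ell,z,k}(x_k)\}$. Its terms are independent, lie in $[0,\tau_\ell]$, and have total mean at most $\ov g_\ell$. Hence $\E e^{Y_z/\tau_\ell}\le e^{2\ov g_\ell/\tau_\ell}$. Summing over the $2^w$ values of $z$ and using Jensen's inequality gives $\E\max_zY_z\le w\tau_\ell+2\ov g_\ell$.

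By concavity, $\sum_\ell\ov g_\ell^{\,1-\zeta}\le m^\zeta$. Therefore
\[
0.3\,n\le2+w\big(2+10^{1/\delta}(m/K)^\zeta\big),
\]
so $m\ge d\cdot n^{1/\zeta-o(1)}$. As $\delta,\epsilon\to0$, we have $\zeta\to\alpha^2$.
\end{proof}

\subsection{Eliminating a Probe}

For several probes we need perturbations that compose. Fix $\epsilon\in(0,1)$ and $\ln2\le D\le\epsilon^2d/2$.

\begin{definition}
A randomized map $\Pi:Q\to Q$ is \emph{gentle} if, for uniform $y$, the density of $\Pi(y)$ with respect to $\mu$ is at most $e^D$, and $\Pr[\dist(y,\Pi(y))>\epsilon]\le e^{-\epsilon^2d/4}$.
\end{definition}

Taking a $(1-\epsilon)$-correlated copy is gentle, by Hoeffding's inequality.

\begin{lemma}\label{lem:transport}
If $\mu(U)\ge e^{-D}$, there is a gentle map $\Pi_U$ with values in $U$.
\end{lemma}

\begin{proof}
Let $\mu_U$ be the uniform measure on $U$, and let $p=e^{-\epsilon^2d/4}$. Write $A^\epsilon$ for the set of points within distance $\epsilon$ of $A$. By Strassen's theorem~\cite{s65}, $\mu$ and $\mu_U$ have a coupling with $\Pr[\dist>\epsilon]\le p$, provided that $\mu(A)\le\mu_U(A^\epsilon)+p$ for all $A$.

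The condition is clear if $\mu(A)\le p$. Otherwise, Fact~\ref{fact:conc} gives $\mu_U(Q\setminus A^\epsilon)\le e^{D-3\epsilon^2d/4}\le p$.
\end{proof}

We now let a cell-probe algorithm read a summary $W=W(X)$ for free. The next lemma trades one probe for a longer summary.

\begin{lemma}[Probe elimination]\label{lem:elim}
Let $0<\eta\le0.1$, $n<2^d$ and $K=\lfloor D/(2\ln(m+1))\rfloor\ge1$. Put
\[
\theta=\min\Big\{1,\ \frac{24d}{\eta^3Kn^{\epsilon/4}}\Big\}.
\]
For every $t$-probe algorithm $A$ with summary $W$, there is a $(t-1)$-probe algorithm $A'$ on the same memory with the following properties.
\begin{itemize}
\item Its summary consists of $W$ and the addresses and contents of at most $2K\sqrt n+2\theta m$ cells.
\item For all $X$, $y$ and $k$, we have $\big|\Pr[A'(y)=k]-\Pr[A(\Pi(y))=k]\big|\le5\eta$. Here $\Pi$ is a composition of three gentle maps determined by $W$.
\end{itemize}
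\end{lemma}

\begin{proof}
{\bf The map.} Given $W$, the distribution $f_\ell(q)$ of the first probe is fixed. Lemma~\ref{lem:freeze} gives a set $U$ with $\mu(U)\ge e^{-D}$ and a set $H$. Put $g_\ell(y)=\E f_\ell(\Pi_U(y))$. Add to $H$ all cells with $\ov g_\ell>1/(K\sqrt n)$, so that $|H|\le2K\sqrt n$.

Let $p_\ell=N_{1-\epsilon}\,g_\ell$ and $\tau=2/(\eta Kn^{\epsilon/4})$. Apply Lemma~\ref{lem:spread} with $\gamma=1-\epsilon$ and $\delta=1$. Then $1-\zeta\ge\epsilon/2$, so $K^{-\zeta}\,\ov g_\ell^{\,1-\zeta}\le K^{-1}n^{-\epsilon/4}$ for $\ell\notin H$. It follows that
\[
\E_{y\sim\mu}\sum_{\ell\notin H}p_\ell(y)\,\one_{p_\ell(y)>\tau}\le\eta/2 .
\]
Let $G$ be the set of $y$ for which this sum is at most $\eta$. Then $\mu(G)\ge1/2$. The map $\Pi$ applies $\Pi_G$, then takes a $(1-\epsilon)$-correlated copy, and then applies $\Pi_U$.

{\bf The summary.} Fix $X$. For $y\in G$, consider the run that applies the last two maps to $y$ and then calls $A$. Let $p_{\ell,k}(y)$ be the probability that it first probes $\ell$ and outputs $k$.

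Form a set $R$ by keeping each cell independently with probability $\theta$. Define $\nu_\ell(y)=1$ for $\ell\in H$. Define $\nu_\ell(y)=1/\theta$ if $\ell\in R\setminus H$ and $p_\ell(y)\le\tau$, and $\nu_\ell(y)=0$ otherwise. We claim that some $R$ with $|R|\le2\theta m$ satisfies, for all $y\in G$ and $k\in[n]$,
\begin{equation}\label{eq:sample}
\Big|\sum_\ell(\nu_\ell(y)-1)\,p_{\ell,k}(y)\Big|\le2\eta,\qquad\Big|\sum_\ell\nu_\ell(y)\,p_\ell(y)-1\Big|\le2\eta .
\end{equation}
The cells outside $H$ with $p_\ell(y)>\tau$ cause an error of at most $\eta$. This proves the claim if $\theta=1$. If $\theta<1$, the other cells outside $H$ contribute independent terms $\nu_\ell p_{\ell,k}$ or $\nu_\ell p_\ell$. These lie in $[0,\tau/\theta]$ and have total mean at most $1$. By Bernstein's inequality, their sum deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2\theta/(3\tau)}=2e^{-4d}$.

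There are at most $4^d$ conditions, and $2\cdot4^de^{-4d}<1/2$. Also $\Pr[|R|>2\theta m]\le1/2$. So a suitable $R$ exists. Add the cells of $H\cup R$ to the summary.

{\bf The algorithm.} $A'$ applies $\Pi_G$ to its query and obtains $y\in G$. It chooses $\ell$ with probability proportional to $\nu_\ell(y)p_\ell(y)$. It then simulates the run above, with the coins conditioned on the first probe being $\ell$. This conditioning depends only on $W$ and $y$, and the first probe is answered from the summary. By~\eqref{eq:sample}, each output probability changes by at most $4\eta/(1-2\eta)\le5\eta$.
\end{proof}

\subsection{Put Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:cell}(2)]
Set
\[
\epsilon_0=\frac{\min\{\beta,1-\alpha\}}4,\quad r=3t+1,\quad\epsilon=\frac{\epsilon_0}r,\quad D=\frac{\epsilon^2d}{16r},\quad\eta=\frac1{100t},\quad c_0=\frac{\epsilon_0}{16}.
\]
Suppose that $mw<nd\cdot n^{c_0/t}/\log^{11}n$. Then $m\le\poly(n)$, so $K=\Omega(d/(t^3\log n))\ge1$. Hence $\theta=O(t^6\log n)\cdot n^{-\epsilon/4}$. Note that $\epsilon/4\ge c_0/t$.

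Start from the given algorithm $A$ with an empty summary, and apply Lemma~\ref{lem:elim} $t$ times. We obtain an algorithm $B$ that makes no probes. Its summary $W$ has length
\[
b=O\big(t(K\sqrt n+\theta m)w\big)=O\big(dn^{5/6}+t^7nd/\log^{10}n\big)=o(nd/t^2).
\]
Thus $h=20(b/n+1)\le\epsilon^2d/16$ for large $n$. We also obtain a composition $\Pi$ of $3t$ gentle maps, determined by $W$, such that
\begin{equation}\label{eq:sim}
\Pr[A(\Pi(y))=k]\le\Pr[B(y)=k]+0.05\qquad\text{for all }X,y,k.
\end{equation}

Given $W$, the output distribution of $B$ depends only on the query. At most $20$ indices are output with probability more than $1/20$ on a uniform query. Call the others \emph{ordinary}. For an ordinary $k$, the set $V_k=\{y:\Pr[B(y)=k]\le0.1\}$ has measure at least $1/2$.

Run the planted experiment with parameter $\epsilon_0$. If $i$ is ordinary, ask $A$ the query $q=\Pi(\Pi_{V_i}(y))$. By~\eqref{eq:sim}, the probability that $i$ is ordinary and $A(q)=i$ is at most $0.15$.

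On the other hand, condition on $(W,i)$. All $r$ gentle maps are then fixed. Restricted to the flat event, $y$ has density at most $e^h$. Each map multiplies the bound on the density by at most $e^D$. So the probability that $(X,i)$ is flat and some map moves its input by more than $\epsilon$ is at most
\[
r\,e^{h+rD-\epsilon^2d/4}\le r\,e^{-\epsilon^2d/8}=o(1).
\]
Hence, with probability at least $\frac23-0.05-o(1)\ge0.6$, the structure is correct, $i$ is ordinary, $y$ is isolated, and $\dist(q,y)\le\epsilon_0$. In that case $A(q)=i$ with probability at least $2/3$ over its fresh coins. The total probability is at least $0.4$, a contradiction.
\end{proof}

\section{Matching Data Structures}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The string $\sigma$ specifies independent standard Gaussian vectors $\xi_1,\xi_2,\ldots\in\mathbb{R}^d$. Let $\Psi$ be the standard Gaussian tail function. The unit sphere has an $s$-net of size at most $(3/s)^d$.

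{\bf Part 1.} Round the query to a point $\hat q$ of a $\beta$-net. If $q$ is promised, some valid point has inner product at least $\alpha_1=\alpha-\beta$ with $\hat q$. Every invalid point has inner product less than $2\beta<\alpha_1$ with $\hat q$. Put
\[
z_u=\sqrt{2\ln n},\qquad z'=\sqrt{2\rho_u\ln n},\qquad z_q=\alpha_1z_u+\sqrt{1-\alpha_1^2}\,z' .
\]
Let $p=\Psi(z_u)\Psi(z')=n^{-1-\rho_u-o(1)}$. Let $\Lambda=Cd$ for a large constant $C=C(\beta)$, and let $M=\lceil\Lambda/p\rceil$. Store the lists $P_\ell=\{i:\langle\xi_\ell,x_i\rangle\ge z_u\}$. The query opens each list with $\langle\xi_\ell,\hat q\rangle\ge z_q$ independently with probability $4/\Lambda$.

\emph{Correctness.} A pair with inner product exactly $\alpha_1$ passes both thresholds with probability at least $p$. By Slepian's inequality, the same holds for larger inner products. For each net point that has such a data point, fix one. By the Chernoff bound, the pair passes both thresholds for at least $\Lambda/2$ values of $\ell$, except with probability $e^{-\Lambda/8}$. Take a union bound over the net. Every promised query then succeeds with probability at least $1-e^{-2}>2/3$.

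\emph{Space.} Since $n\Psi(z_u)\le1$, the space is at most $2M=d\cdot n^{1+\rho_u+o(1)}$.

\emph{Time.} For an invalid $x$, the variable $z_u\langle\xi_\ell,x\rangle+z_q\langle\xi_\ell,\hat q\rangle$ has variance at most $(1+2\beta)(z_u^2+z_q^2)$. So, on any query, the expected number of opened lists plus invalid entries in them is at most
\[
\frac{4M}\Lambda\Big(e^{-z_q^2/2}+n\,e^{-(z_u^2+z_q^2)/(2+4\beta)}\Big)\le n^{1+\rho_u-(\alpha+\sqrt{(1-\alpha^2)\rho_u})^2+O(\beta)}.
\]
The exponent equals $(\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u})^2+O(\beta)$.

{\bf Part 2.} Round the query to a point $\hat q$ of an $s$-net, for a small constant $s$. Put $z_0=(\sqrt{2\ln n}+6)/(\alpha-\beta-2s)$ and $m=\lceil\Lambda/\Psi(z_0)\rceil$, where $\Lambda=C(s)\,d$. Cell $\ell$ stores $\arg\max_i\langle\xi_\ell,x_i\rangle$. The query reads a uniformly random cell among those with $\langle\xi_\ell,\hat q\rangle\ge z_0$.

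Condition on $\langle\xi_\ell,\hat q\rangle=z\ge z_0$. Then $\langle\xi_\ell,x\rangle$ is Gaussian with mean $z\langle x,\hat q\rangle$ and variance at most $1$. With probability at least $1-2e^{-9/2}>0.97$, two things happen. A fixed point with $\langle x,\hat q\rangle\ge\alpha-s$ scores at least $(\alpha-s)z-3$. All points with $\langle x,\hat q\rangle<\beta+s$ score less than $(\beta+s)z+\sqrt{2\ln n}+3$. The cell then holds an index that is valid for every query rounding to $\hat q$.

In expectation, at least $\Lambda$ cells pass the threshold. By Chernoff bounds, except with probability $e^{-\Omega(\Lambda)}$, there is such a cell and at least $2/3$ of them are valid. Take a union bound over the net. For small $s$, we have $m=O(d\cdot n^{1/(\alpha-\beta)^2+\eta})$.

For oblivious queries no union bound is needed, so a constant $\Lambda$ suffices in both parts.
\end{proof}

\section{Frank-Wolfe Algorithm}\label{sec:fw}

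Consider $k$ iterations of Frank-Wolfe over the convex hull of $X$, started at $x_1$. In each iteration the direction is chosen from the lists that a list index opens for the negative gradient. The lower bound already applies to linear objectives, which are convex and smooth.

\begin{corollary}
Fix $\epsilon\in(0,1)$ and $0\le\rho_u<(1-\epsilon^2)/\epsilon^2$, and let $\omega(\log n)\le d\le\poly(n)$. Suppose the index has an $o(nd)$-bit summary, space $d\cdot n^{1+\rho_u+o(1)}$, and time $T$ in the sense of Definition~\ref{def:list} for some constant $\beta>0$. Suppose also that for every $X$, with probability $2/3$ over $\sigma$, the following holds. For every objective $f(x)=-\langle q,x\rangle$ with $\|q\|_2=1$, the run returns an $\epsilon$-optimal point with probability at least $2/3$. Then
\[
kT\ \ge\ n^{(\sqrt{1-\epsilon^2}-\epsilon\sqrt{\rho_u})^2-o(1)}.
\]
In particular, space $dn^{1+o(1)}$ forces $kT\ge n^{1-\epsilon^2-o(1)}$.
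\end{corollary}

\begin{proof}
Every iteration asks the same query $q$. Form a new index that opens the union of $k$ independent selections, together with an extra list $\{1\}$. Fix a small $\beta'\in(0,\beta]$. With threshold $\beta'$, the new index has time at most $kT+2$.

If $\max_i\langle x_i,q\rangle\ge\beta'+\epsilon$, then every $\epsilon$-optimal convex combination uses a point with inner product at least $\beta'$. So the new index is a for-all list index for $(\beta'+\epsilon,\beta')$-$\maxip$. Apply Theorem~\ref{thm:main} with $\ab=\epsilon/(1-\beta')$, and let $\beta'\to0$.
\end{proof}

\end{document}
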